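# Stochastically Constrained Simulation Optimization by Multistart: Beyond the Square-Root Rate, with a Sharp Gaussian Exponent for Rarely Reached Optima

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a multistart method can identify a global solution of an integer-lattice problem whose objective and constraints are estimated by simulation. Nagaraj and Pasupathy bound the error probability of cgR-SPLINE after effort $w$ by almost $\exp(-\kappa\sqrt w)$, and regard that rate as the best attainable. We keep their local solver and replace the outer loop. Suppose that a gap separates solutions from other points, and that each restart finds a solution with probability at least $p$. We prove three results. (i) Given a lower bound on the gap and uniformly consistent estimators, a fixed sample size yields error $O((1-(1-\varepsilon)p)^R)$ after $R$ restarts, even when constraints bind. (ii) Under light tails, an algorithm that knows no problem parameter attains error $e^{-a_w}$ for any prescribed $a_w=o(w)$, and exponential error when the solutions are uniformly strictly feasible. This covers the hypotheses of Nagaraj and Pasupathy, under which an exponential rate is in general impossible. (iii) For independent Gaussian outputs with known common variance and a known gap, the minimax error exponent of multistart methods is $(\gamma+o(1))p$ as $p\to0$. Here $\gamma$ is the value of a one-point stopping problem, which we solve for one noisy output and evaluate asymptotically for many.

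*Key words:* stochastic constraints; integer-ordered simulation optimization; multistart; error exponents

## 1. INTRODUCTION

Our subject is the problem

$$P:\quad \text{minimize } g(x)\quad\text{subject to}\quad h_i(x)\le0,\ i=1,\dots,c,\qquad x\in\mathbb X\subseteq\mathbb Z^d.$$

Spending $m$ units of simulation effort at $x$ produces estimates $\hat g_m(x)$ and $\hat h_{i,m}(x)$. Let $\mathscr G$ be the set of global solutions, assumed nonempty, and let $g^*$ be the optimal value. An algorithm reports a point $Z_w$ after total effort at most $w$. We judge it by $\Pr\{Z_w\notin\mathscr G\}$.

The algorithm cgR-SPLINE of Nagaraj and Pasupathy (2015), henceforth NP, restarts a local solver with growing budgets $b_r$ and compares each result with an incumbent. It relaxes the sampled constraints by an amount of order $m^{-\alpha}$, $0<\alpha<1/2$. For finite $\mathbb X$ and geometrically growing inner sample sizes, their Theorems 5 and 6 bound the error after $r$ restarts by

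$$O\big(\exp(-\kappa b_r^{1-2\alpha})\big)+O(\tau^r)\qquad\text{for some }\kappa>0,\ \tau<1. \tag{1}$$

Balancing these terms, as in their Theorem 7, gives at best $\exp(-\kappa w^{(1-2\alpha)/(2-2\alpha)})$. NP call the limiting rate $\exp(-\kappa\sqrt w)$ canonical.

### 1.1. Questions Considered

The square root arises because every restart is evaluated as reliably as the final answer must be. Yet only the reported point needs that much evidence.

Q.1 Must the effort per restart grow at all?

A solution on the boundary of the feasible region is hard to tell from a slightly infeasible point. Prior knowledge of the problem therefore matters.

Q.2 Which rates are attainable when no problem parameter is known?

Q.3 When enough is known for an exponential rate, what is the best exponent, and how should effort be divided between restarts and replications?

## 2. COMPETING METHODS

Park and Kim (2015) obtain convergence under stochastic constraints through penalties with memory. On finite sets, sampling every point gives exponential rates without stochastic constraints (Kleywegt et al. 2001) and with constraints that do not bind (Hunter and Pasupathy 2013). Exhaustive sampling with relaxed constraints would also beat the square root asymptotically. It divides the budget by $|\mathbb X|$, however, whereas our upper bounds do not involve $|\mathbb X|$.

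The closest results concern unconstrained bandits with infinitely many arms. With a fraction $p$ of optimal arms and gap $\Delta$, de Heide et al. (2021) attain error $2\log w\,\exp(-\kappa p\Delta^2w/\log w)$ without knowing $p$ or $\Delta$. Their lower bound has the form $\exp(-\kappa'p\Delta^2w)$. Grossman and Moshkovitz (2016) describe an exponential rate when both the gap and the optimal level are given. Without a gap, Gong and Sellke (2023) show that approximately attaining a quantile has optimal error $\exp(-\Theta(w/\log^2w))$. For two known distributions and a criterion based on expected effort, search by repeated sequential tests is analyzed by Lai et al. (2011) and Chandrasekaran and Karp (2014).

We treat a hard budget, an unknown optimal value, and constraints that may bind. To our knowledge, the leading constant of the exponent in Theorem 4 is new even without constraints.

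Several of our devices are borrowed. Backtracking to undo noisy decisions comes from Feige et al. (1994), and incumbents that accumulate credit appear in Assadi and Wang (2020). Shifting before rounding is used by Saks and Zhou (1999). Sharing effort among all parameter settings follows Luby et al. (1993).

## 3. SUMMARY

We store the incumbent and its predecessors on a stack. A successful retest duplicates the top entry, and a failed retest removes it. A point admitted by chance is then cheap to remove, while a true solution gathers evidence in proportion to the whole budget. The local solver, for example R-SPLINE (Wang et al. 2013), is used as a black box.

### 3.1. Overview of Main Results

Theorem 1 answers Q.1. Given a lower bound on the gap, it removes the first term of (1) at constant cost per restart, and brings $\tau$ arbitrarily close to the noiseless value $1-p$.

Theorems 2 and 3 answer Q.2. Under NP's hypotheses every rate $e^{-o(w)}$ is attainable. No consistent method attains an exponential rate on all such problems.

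Theorems 4 and 5 answer Q.3 for Gaussian outputs and a known gap, to first order as $p\to0$.

## 4. NOTATION AND CONVENTION

(i) We write $f=(g,h_1,\dots,h_c)$. A *batch* of size $m$ at $x$ is a fresh copy of $\hat f_m(x)$, independent of the past given $x$.

(ii) $\beta(m,\zeta)=\sup_x\Pr\{\|\hat f_m(x)-f(x)\|_\infty\ge\zeta\}$.

(iii) The *$\epsilon$-score* of a batch is $\hat g_m$ if $\max_i\hat h_{i,m}\le\epsilon$, and $+\infty$ otherwise.

(iv) The *slack* is $s=\inf_{z\in\mathscr G}\min_i(-h_i(z))\ge0$.

(v) Empty minima are $+\infty$ and empty maxima are $-\infty$. Ties are broken arbitrarily.

(vi) A *restart* with budget $b$ generates an initial guess, runs the local solver for at most $b$ units of effort, and returns a point.

## 5. ALGORITHM OVERVIEW AND LISTING

For $\theta\in\{0,1/2\}$, the *grade* of a batch on grid $\theta$ is $\lceil S/\Delta-\theta\rceil$, where $S$ is its $(\Delta/2)$-score. An infinite score has grade $+\infty$. We keep one stack per grid. Each entry $(x,\ell)$ consists of a point and an integer label.

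**Algorithm STACK$(w;b,m,\Delta,\eta)$.** All batches have size $m$.

1. Set $R=\lfloor w/(b+5m)\rfloor$ and start with two empty stacks. If $R=0$, return any point.
2. Perform $R$ rounds, each with two steps.
   - *Retest.* For each nonempty stack, with top entry $(x,\ell)$, take a batch at $x$. Pop the entry if the grade exceeds $\ell$. Otherwise push a copy of it.
   - *Challenge.* Run a restart with budget $b$ and take a batch at its output $Y$. On each stack, push $Y$ labeled by its grade if that grade is strictly below the current top label. An empty stack has top label $+\infty$.
3. Each stack nominates the point in its $\lceil\eta R\rceil$th entry from the top, or the last $Y$ if the stack is too short.
4. Play $R$ games between the nominees and return the one with more wins. A game takes one batch at each point and is won by the lower $(\Delta/2)$-score.

The second algorithm needs only a positive nonincreasing sequence $\epsilon_w\to0$. Fix an enumeration $(b_j,m_j,\Delta_j)_{j\ge1}$ of all triples in which $b\ge0$, $m\ge1$ and $1/\Delta\ge1$ are integers.

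**Algorithm LADDER.** In epoch $r=1,2,\dots$, do the following for $j=\lfloor2^{r/2}\rfloor,\dots,1$, in decreasing order.

1. Set $t_j=\lfloor2^r/j^2\rfloor$ and $Y_j=\text{STACK}(t_j;b_j,m_j,\Delta_j,1/10)$.
2. The first $Y_j$ of the epoch becomes the incumbent. Each later $Y_j$ plays one game against the incumbent, with batches of size $t_j$ and $\epsilon_{2^r}$-scores. The winner becomes the incumbent.

Epochs $1,\dots,r$ cost at most $10\cdot2^r$. For $w\ge20$, LADDER reports as $Z_w$ the final incumbent of epoch $\lfloor\log_2(w/10)\rfloor$. The decreasing order ensures that $Y_j$ only plays games with batches of size at least $t_j$.

## 6. MAIN RESULTS

**Assumption 1.** *There is $\Delta>0$ such that every $x\notin\mathscr G$ satisfies $g(x)\ge g^*+\Delta$ or $\max_ih_i(x)\ge\Delta$.*

**Assumption 2.** *There are an integer $b\ge0$ and $p>0$ such that, conditionally on the past, a restart with budget $b$ returns a point of $\mathscr G$ with probability at least $p$.*

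**Assumption 3.** *For each $\zeta>0$ there are $K,I>0$ such that, for all $x,i,m$ and $0<y\le\zeta$,*

$$\Pr\{|\hat g_m(x)-g(x)|\ge\zeta\}\le Ke^{-Im},\qquad \Pr\{|\hat h_{i,m}(x)-h_i(x)|\ge y\}\le Ke^{-Imy^2}.$$

The hypotheses of NP's Theorems 5–7 supply all three. Assumption 1 is automatic for finite $\mathbb X$. The first bound in Assumption 3 is their Assumption 5 in the form their proofs use. The second follows from their Assumptions 3 and 4 by Bernstein's inequality.

For Assumption 2, their Assumption 7 provides finitely many starting points from which the solver eventually settles in $\mathscr G$ with positive probability. One finite budget $b$ therefore works for all these points. All but finitely many of the independent initial guesses fall among them with probability bounded away from zero. The exceptions affect only finitely many epochs of LADDER, and hence only the constant $C$ in Theorem 2.

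Call a batch *accurate* if its sup-norm error is below $\Delta/4$.

**Lemma 1.** *Let Assumption 1 hold.*

*(i) Let $0\le\epsilon\le\Delta/2$, and take batches at $z\in\mathscr G$ and $x\notin\mathscr G$. If the objective errors are below $\Delta/2$ and the constraint errors are below $\min(\Delta/2,s+\epsilon)$, then $z$ has the strictly lower $\epsilon$-score.*

*(ii) For one of the two grids there is an integer $\ell^*$ such that accurate batches have grade $\ell^*$ on $\mathscr G$ and grade above $\ell^*$ elsewhere.*

*Proof.* (i) The score of $z$ is below $g^*+\Delta/2$. The score of $x$ is infinite or above $g^*+\Delta/2$.

(ii) Choose $\theta$ and an integer $\ell^*$ with $g^*/\Delta-\theta\in[\ell^*-3/4,\ell^*-1/4]$. An accurate batch on $\mathscr G$ has $S/\Delta-\theta\in(\ell^*-1,\ell^*)$. Elsewhere it has $S=\infty$ or $S>g^*+3\Delta/4$, so $S/\Delta-\theta>\ell^*$. □

### 6.1. Convergence at a Fixed Sample Size

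**Theorem 1.** *Let Assumptions 1 and 2 hold, let $0<\eta\le1/10$, and suppose that*

$$\beta(m,\Delta/4)\le\beta:=\tfrac12(\eta/2)^{2/\eta}. \tag{2}$$

*Then, for every $w$, the output of STACK$(w;b,m,\Delta,\eta)$ satisfies*

$$\Pr\{Z_w\notin\mathscr G\}\le(3+1/\eta)\,\big(1-(1-5\eta)p\big)^{\lfloor w/(b+5m)\rfloor}.$$

*Proof.* Assume $R\ge1$ and consider the stack on the grid of Lemma 1(ii). Call an entry $(x,\ell)$ *high* if $\ell>\ell^*$, *true* if $\ell=\ell^*$ and $x\in\mathscr G$, and *false* otherwise.

Labels are nonincreasing toward the top, and entries with equal labels are identical. Read from the top, the stack therefore consists of $F$ false entries, then $T$ true entries, then high entries. Call a round *clean* if the batches used by this stack are accurate. Given the past, a round is unclean with probability at most $2\beta$.

Put $\tau=1-(1-3\eta)p\ge3\eta$ and $u=\tau^2$, and define

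$$V=\eta\,u^{T-F}+\eta^Tu^{-F}.$$

We show that each round multiplies $V$ by at most $\tau$ in conditional expectation. Note that $\beta\le\eta^5$ and that $V$ decreases in $T$.

*Case $F>0$.* The count $T$ cannot fall. A clean round lowers $F$ by one, and any round raises it by at most two. The expected factor is at most

$$u+2\beta(u^{-2}-u)\le\tau^2+12\beta\tau^{-4}(1-\tau)\le\tau, \tag{3}$$

because $12\beta\le\tau^5$.

*Case $F=0<T$.* A clean round raises $T$ by one and keeps $F=0$. Any round lowers $T$ by at most one and ends with $F\le1$. Thus (3) bounds the expected factor for the first summand of $V$. For the second summand it is at most $\eta+2\beta/(\eta u)\le2\eta\le\tau$.

*Case $F=T=0$.* Both counts are still zero after the retest. With probability at least $p(1-\beta)$, the challenger is in $\mathscr G$ and its batch is accurate. A true entry is then pushed, and the factor is at most $2\eta$. With probability at most $\beta$ the challenger's batch is inaccurate, and the factor is at most $u^{-1}\le1+2p/\tau^2$. Otherwise $V$ is unchanged. The expected factor is at most

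$$1-p(1-\beta)(1-2\eta)+2\beta p/\tau^2\le1-p(1-2\eta-3\beta/\tau^2)\le\tau.$$

After $R$ rounds we thus have $\mathrm E V\le(1+\eta)\tau^R$. On $\{T<\eta R\}$ we have $V\ge\eta\tau^{2\eta R}$. With $\rho=1-(1-5\eta)p$, Markov's and Bernoulli's inequalities give

$$\Pr\{T<\eta R\}\le(1+1/\eta)\tau^{(1-2\eta)R}\le(1+1/\eta)\rho^R.$$

The event $F\ge\eta R$ requires at least $\eta R/2$ unclean rounds. A union bound over sets of rounds bounds its probability by $2^R(2\beta)^{\eta R/2}=\eta^R\le\rho^R$.

If $F<\eta R\le T$, this stack nominates a point of $\mathscr G$. By Lemma 1(i), that point can lose Step 4 to a point outside $\mathscr G$ only if at least $R/2$ games contain an inaccurate batch. The same union bound shows that this has probability at most $\rho^R$. Adding the three bounds proves the theorem. □

STACK uses neither $p$ nor $g^*$, and Theorem 1 needs neither slack nor light tails. For sample means with uniformly bounded variances, Chebyshev's inequality gives (2) for large $m$. The base $\rho$ is nearly the best possible: if restarts succeed independently with probability exactly $p$, all $R$ of them miss $\mathscr G$ with probability $(1-p)^R$.

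### 6.2. Global Convergence and Rate Without Tuning

**Theorem 2.** *Under Assumptions 1–3 there are $C,\kappa>0$ such that LADDER satisfies*

$$\Pr\{Z_w\notin\mathscr G\}\le C\exp\big(-\kappa\,w\min(1,s+\epsilon_w)^2\big). \tag{4}$$

*The constants depend on the problem only through $c$ and the constants in the assumptions. In particular:*

*(i) if $s>0$, the error decays exponentially in $w$;*

*(ii) for every nonnegative $a_w=o(w)$ there is one choice of $\{\epsilon_w\}$ for which, on every such problem, $\Pr\{Z_w\notin\mathscr G\}\le e^{-a_w}$ for large $w$, and $Z_w\in\mathscr G$ eventually with probability one.*

*Proof.* Choose $j$ such that $b_j=b$, $\Delta_j\le\Delta$, and $(m_j,\Delta_j)$ satisfies (2) with $\eta=1/10$. Consider an epoch $r$ with $2^r\ge j^2$ and $\epsilon_{2^r}\le\Delta/2$. Put $y=\min(\Delta/2,s+\epsilon_{2^r})$.

Suppose that $Y_j\in\mathscr G$ and that all batches in games $j,\dots,1$ meet the error bounds of Lemma 1(i). Then the incumbent lies in $\mathscr G$ from stage $j$ onward. There are at most $2j$ such batches, each of size at least $t_j$. By Theorem 1 and Assumption 3 with $\zeta=\Delta/2$, the epoch fails with probability at most

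$$13(1-p/2)^{\lfloor t_j/(b_j+5m_j)\rfloor}+2jK\big(e^{-It_j}+c\,e^{-It_jy^2}\big).$$

For the epoch that defines $Z_w$, we have $t_j\ge w/(40j^2)$ and $\epsilon_{2^r}\ge\epsilon_w$. This proves (4), after enlarging $C$ to cover small $w$. Part (i) follows.

For (ii), take $\epsilon_w=\sup_{v\ge w}((a_v+\sqrt v)/v)^{1/4}$. Then $w\epsilon_w^2/(a_w+\sqrt w)\to\infty$. Now apply (4) and the Borel–Cantelli lemma. □

With NP's relaxation $\epsilon_w=w^{-\alpha}$, the power of $w$ in the exponent rises from $(1-2\alpha)/(2-2\alpha)$ to $1-2\alpha$. For bounded $g$, the same rates hold for their error measure $\mathrm E|g(Z_w)-g^*|$.

A standard change of measure (see Kaufmann et al. 2016) shows that (ii) cannot be extended to linear $a_w$.

**Theorem 3.** *Let $\mathbb X$ be finite, and let each unit of effort produce an independent $\mathcal N(f(x),I_{c+1})$ replication. Suppose that some point is strictly feasible and that every solution has a binding constraint. Let $P^y$ be the problem with constraint functions $h_i+y$. If an algorithm's error probability tends to zero on $P^y$ for all small $y>0$, then on $P$ it satisfies $-\log\Pr\{Z_w\notin\mathscr G\}=o(w)$.*

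*Proof.* All points of $\mathscr G$ are infeasible in $P^y$, so $\Pr_{P^y}\{Z_w\notin\mathscr G\}\to1$. The Kullback–Leibler divergence between the laws of the data under $P^y$ and $P$ is at most $wcy^2/2$. By data processing,

$$\Pr\nolimits_{P^y}\{Z_w\notin\mathscr G\}\cdot\big(-\log\Pr\nolimits_P\{Z_w\notin\mathscr G\}\big)\le\log2+wcy^2/2.$$

Divide by $w$, let $w\to\infty$, and then let $y\to0$. □

### 6.3. The Optimal Exponent

Fix $c$, $b$ and $\Delta$. Suppose that each replication costs one unit and has mean $f(x)$, with $k$ coordinates carrying independent standard Gaussian noise. We allow two cases:

- all outputs are noisy, so $k=c+1$;
- the objective is observed exactly, as in NP's examples, so $k=c\ge1$.

An *instance* is a problem satisfying Assumption 1, together with a law $\nu$ on $\mathbb X$. Each restart costs $b$ and returns an independent draw from $\nu$. A *multistart method* adaptively requests restarts, and replications at points already returned, at total cost at most $w$. It may know $c,b,\Delta$ and $p$. Define

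$$\mathrm{err}(w,p)=\inf_{\text{methods}}\ \sup_{\text{instances with }\nu(\mathscr G)\ge p}\Pr\{Z_w\notin\mathscr G\}.$$

Let $\underline E(p)$ and $\overline E(p)$ be the lower and upper limits of $-w^{-1}\log\mathrm{err}(w,p)$ as $w\to\infty$.

These exponents are governed by a problem about a single point. Under $\Pr_\mu$, let $\xi_1,\xi_2,\dots$ be iid $\mathcal N(\mu,I_k)$, with partial sums $S_t$. A *rule* is a randomized stopping time $N\in\{1,2,\dots,\infty\}$, interpreted as the time at which the point is abandoned. Put

$$\mathcal A=(-\infty,0]^k,\qquad\mathcal B=\{\mu:\max_i\mu_i\ge\Delta\},\qquad
\gamma=\sup_N\frac{\inf_{\mu\in\mathcal A}\Pr_\mu\{N=\infty\}}{b+\sup_{\mu\in\mathcal B}\mathrm E_\mu N}. \tag{5}$$

**Theorem 4.** *In this Gaussian model,*

$$\lim_{p\to0}\frac{\underline E(p)}p=\lim_{p\to0}\frac{\overline E(p)}p=\gamma.$$

*For each $\varepsilon>0$, one method that uses neither $p$ nor $g^*$ attains exponent $(\gamma-\varepsilon)p$ for all small $p$. When $b=0$, the conclusion also holds for algorithms free to simulate any point of $\mathbb X$.*

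The optimal design thus maximizes the chance of retaining a solution per unit of effort spent on a non-solution. To evaluate $\gamma$, define

$$N_y=\min\{t\ge1:\ \Delta\max_iS_{t,i}-t\Delta^2/2\ge y\}.$$

**Theorem 5.** *The constant $\gamma$ is positive, and the following hold.*

*(i) For $k=1$, the supremum in (5) is attained by $N_y$ for some $y\ge0$. If also $b=0$, it is attained by $N_0$, and*

$$\gamma=\exp\Big(-2\sum_{t\ge1}t^{-1}\Phi(-\Delta\sqrt t/2)\Big),$$

*where $\Phi$ is the standard normal distribution function.*

*(ii) For fixed $b$ and $\Delta$, we have $\gamma\sim\Delta^2/(2\log k)$ as $k\to\infty$.*

Both proofs are in the Appendix.

## 7. CONCLUDING REMARKS

The square-root rate reflects the way incumbents are updated, and is not a limit of multistart. With a known gap, the number of restarts can be proportional to the total budget. Without one, binding constraints rule out an exponential rate, but under light tails they permit every slower one.

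Three limitations remain.

(i) Theorem 4 does not give the exact exponent at fixed $p$, or for non-Gaussian outputs.

(ii) When some solutions are strictly feasible and others bind, Theorem 2(ii) applies, but we do not determine whether LADDER is exponential.

(iii) The constants in (2) and (4) are not optimized, and we report no numerical experiments.

## Appendix. Proofs of Lemmas and Theorems

We use the compactness of randomized stopping times (Baxter and Chacon 1977), in the following elementary form. Identify a rule with the functions $\phi_t=\Pr\{N>t\mid\xi_1,\dots,\xi_t\}$. Every sequence with $1\ge\phi_1\ge\phi_2\ge\cdots\ge0$ arises in this way, from $N=\min\{t:\phi_t\le U\}$ with $U$ uniform.

By the Banach–Alaoglu and Tychonoff theorems, these sequences form a compact convex set in the product of the weak\* topologies of $L^\infty(\mathbb R^{kt})$. On this set, $\Pr_\mu\{N>n\}$ and $\mathrm E_\mu[N\wedge n]$ are continuous and affine.

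**Lemma 2.** *Let $\gamma'>\gamma$. There are an integer $n$, finitely many pairs $(\mu_j,\mu_j')\in\mathcal A\times\mathcal B$, and probability weights $\lambda_j$ such that every randomized stopping time $N\ge0$ satisfies*

$$\sum_j\lambda_j\Pr\nolimits_{\mu_j}\{N>n\}\le\gamma'\sum_j\lambda_j\mathrm E_{\mu_j'}\big[b\mathbf 1\{N\ge1\}+N\big].$$

*Proof.* For $\mu\in\mathcal A$, $\mu'\in\mathcal B$ and $n\ge1$, consider the set of rules with

$$\Pr\nolimits_\mu\{N>n\}-\gamma'\big(b+\mathrm E_{\mu'}[N\wedge n]\big)\ge0. \tag{6}$$

These sets are closed and decrease in $n$. A rule in all of them would have ratio at least $\gamma'$ in (5), so their intersection is empty. By compactness, finitely many of them, with a common $n$, have empty intersection.

The corresponding left sides of (6) map the rules onto a compact convex set that misses the nonnegative orthant. A separating hyperplane gives probability weights for which the weighted left side is always negative. This proves the claim for $N\ge1$. For general $N$, condition on $\{N\ge1\}$, which depends only on the randomization. □

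### Proof of Theorem 4

We first treat $k=c+1$.

**Step 1: no method does better.** Fix $\gamma'>\gamma$ and the objects of Lemma 2. Let $p<q\le1/2$, let $\mathbb X$ have $M$ points, and let $\nu$ be uniform.

Under the law $Q_0$, the means $f(x)$ are independent and equal $\mu_j'$ with probability $\lambda_j$. Under $Q_j$, $j\ge1$, each point is independently *planted* with probability $q$ and given mean $\mu_j$. The other means are drawn as under $Q_0$.

If any point is planted, then $\mathscr G$ is the planted set and Assumption 1 holds. Moreover, $\nu(\mathscr G)\ge p$ with probability tending to one as $M\to\infty$.

Fix an algorithm with output $Z$, and let $N_x$ count its replications at $x$. The only property of the algorithm that we use is

$$\sum_x\big(b\mathbf 1\{N_x\ge1\}+N_x\big)\le w. \tag{7}$$

This holds for every multistart method, and for every algorithm when $b=0$.

Give each point its own infinite stream of replications. Under $Q_0$ the streams are independent. Hence $N_x$ is a bounded randomized stopping time for the stream at $x$, with the other streams and the algorithm's randomness serving as randomization.

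Fix $j$. Let $L_{x,t}$ be the likelihood ratio of the first $t$ replications at $x$, for mean $\mu_j$ against the $Q_0$ mixture. Put $\Lambda_x=1-q+qL_{x,N_x}$. With $\mathrm E$ denoting expectation under $Q_0$,

$$Q_j\{Z\text{ is not planted}\}=(1-q)\,\mathrm E\prod_{x\ne Z}\Lambda_x.$$

By optional stopping,

$$\mathrm E\Lambda_Z\le1+\sum_x\mathrm E[L_{x,N_x};N_x\ge1]=1+\sum_xQ_0\{N_x\ge1\}\le1+w.$$

Two applications of Jensen's inequality now give

$$-\log Q_j\{Z\text{ is not planted}\}\le\log\frac{1+w}{1-q}+\sum_x\mathrm E[-\log\Lambda_x]. \tag{8}$$

Write $L=L_{x,N_x\wedge n}$. Since $\Lambda_x\ge1-q$,

$$-\log\Lambda_x\le-\log\big(1+q(L-1)\big)+\frac q{1-q}L_{x,n}\mathbf 1\{N_x>n\}.$$

We have $\mathrm EL=1$ and $\mathrm E(L-1)^2\le C\,Q_0\{N_x\ge1\}$, where $C$ is the maximum over $j$ of $\mathrm EL_{x,n}^2$. This constant is finite because the mixture dominates a positive multiple of a Gaussian density. It does not depend on $q$, $w$ or $M$. Using $-\log(1+v)\le-v+v^2$ for $v\ge-1/2$, we get

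$$\mathrm E[-\log\Lambda_x]\le Cq^2\,\mathrm EN_x+\frac q{1-q}\Pr\nolimits_{\mu_j}\{N_x>n\}.$$

The stopping time in the last term is the same for every $j$. Average (8) with the weights $\lambda_j$, and apply Lemma 2 and (7). For some $j$,

$$Q_j\{Z\text{ is not planted}\}\ge\frac{1-q}{1+w}\exp\Big(-\Big(Cq^2+\frac{\gamma'q}{1-q}\Big)w\Big).$$

Letting $M\to\infty$ shows that $\mathrm{err}(w,p)$ is at least the right side. Letting $q\downarrow p$ gives $\overline E(p)\le Cp^2+\gamma'p/(1-p)$. Hence $\limsup_{p\to0}\overline E(p)/p\le\gamma$.

**Step 2: a compound restart.** Fix $0<\varepsilon\le1/10$ and a rule $N$ with

$$\pi=\inf_{\mathcal A}\Pr\nolimits_\mu\{N=\infty\}>0,\qquad\bar N=\sup_{\mathcal B}\mathrm E_\mu N<\infty.$$

Let $n$ be large, and put $\zeta=n^{-2}$ and $J=n^8$. We build a new restart with budget $b'=\lceil J(b+\bar N+\varepsilon)\rceil$. With probability $\varepsilon$ it returns the output of one ordinary restart. Otherwise it runs three stages, the first of which resembles the quantile estimation of Gong and Sellke (2023).

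1. *Pilot.* Run $n^2$ restarts and take a batch of size $n^5$ at each output. Let $\ell$ be the least $(\Delta-\zeta)$-score.
2. *Trials.* Run $J$ restarts. At each output, apply the rule $N$ for at most $n$ replications, after subtracting $\ell-\Delta+\zeta$ from their objective coordinate. If $\ell=\infty$, replace that coordinate by independent standard normals instead. The point *survives* if $N>n$, and then receives a batch of size $\lceil\sqrt n\rceil$.
3. *Selection.* Return the survivor whose batch has the least $(\Delta/2)$-score.

If there is no survivor, or the budget would be exceeded, return the first pilot point.

**Step 3: its success probability.** Let $p_0=\nu(\mathscr G)\ge p$, and suppose first that $p_0\le n^{-9}$. Below, $o(1)$ refers to $n\to\infty$, uniformly over such instances. Define

$$\mathbb X'=\{x:\max_ih_i(x)\le\Delta-2\zeta\},\qquad \mathcal E=\{x\in\mathbb X':g(x)<v\},$$

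where $v$ is the least value of $g$ among pilot points in $\mathbb X'$. By exchangeability, $\mathrm E\,\nu(\mathcal E)\le1/(n^2+1)$. Markov's inequality and union bounds show that, with probability $1-o(1)$:

- $\nu(\mathcal E)\le n^{-3/2}$;
- no pilot point is in $\mathscr G$;
- all pilot errors are below $\zeta$.

Condition on such a pilot. A pilot point with finite score has $\max_ih_i<\Delta$, and hence $g\ge g^*+\Delta$. Every pilot point in $\mathbb X'$ has finite score. Therefore

$$g^*+\Delta-\zeta\le\ell\le v+\zeta. \tag{9}$$

It follows that each solution has its transformed mean in $\mathcal A$. Also, each $x\notin\mathcal E$ has a transformed mean with some coordinate at least $\Delta-2\zeta$. Both statements hold when $\ell=\infty$ as well, since then $\mathcal E=\mathbb X'$.

The cost of a trial lies in $[b,b+2n]$. For a transformed mean in $\mathcal B$, its expectation is at most $b+\bar N+\lceil\sqrt n\rceil\bar N/n$. By Pinsker's inequality, moving one coordinate of the mean by at most $2\zeta$ changes the law of $n$ replications by at most $n^{-3/2}$ in total variation. Including the contribution of $\mathcal E$, the expected cost of a trial is at most

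$$b+\bar N+\lceil\sqrt n\rceil\bar N/n+4n^{-1/2}=b+\bar N+o(1).$$

Ignoring the budget cap, the trials are iid given the pilot. Let $D_i$ be the intersection of two independent events:

- Trial $i$ draws a solution, which survives and has batch error below $\Delta/2$. This has probability at least $p_0\pi(1-o(1))$.
- The other trials draw no solution, have batch errors below $\Delta/2$, and cost at most $J(b+\bar N+\varepsilon/2)$ in total. This has probability $1-o(1)$, by union bounds and Chebyshev's inequality.

The events $D_i$ are disjoint. The pilot and one trial together cost $o(J)$, so on $D_i$ the cap is respected for large $n$. By Lemma 1(i), the solution is then returned. For all large $n$, the compound restart thus succeeds with probability at least

$$p'=(1-2\varepsilon)J\pi p.$$

If instead $p_0>n^{-9}$, it succeeds with probability at least $\varepsilon n^{-9}$. For fixed $n$, this exceeds $p'$ when $p$ is small.

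**Step 4: amplification.** Choose $m$ satisfying (2) with $\eta=\varepsilon$. Then fix $n$ large enough for Step 3 and for $5m+1\le\varepsilon J$. Run STACK with the compound restart. For all small $p$, Theorem 1 gives

$$\underline E(p)\ge\frac{(1-5\varepsilon)p'}{b'+5m}\ge\frac{(1-7\varepsilon)\pi}{b+\bar N+2\varepsilon}\,p.$$

Taking $N$ nearly optimal in (5) and $\varepsilon$ small proves the theorem for $k=c+1$.

**Step 5: an exactly observed objective.** In Step 1, take $g\equiv0$ and let $\mu_j,\mu_j'$ specify the constraint means. In Step 2, feed only the constraint coordinates to $N$, and abandon after one replication any point with $g>\ell-\Delta/2$.

For large $n$, (9) shows that this extra test spares every solution. It removes every point of $\mathbb X'\setminus\mathcal E$ at cost $b+1\le b+\bar N$. Points outside $\mathbb X'$ still have a constraint mean above $\Delta-2\zeta$. All estimates in Steps 3 and 4 therefore remain valid. □

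### Proof of Theorem 5

For $\mu\in\mathcal A$, each process $\exp(\Delta S_{t,i}-t\Delta^2/2)$ is a nonnegative supermartingale starting at one. Hence $\Pr_\mu\{N_y<\infty\}\le ke^{-y}$.

For $\mu\in\mathcal B$, the time $N_y$ is stochastically dominated by the passage time over $y$ of a walk with $\mathcal N(\Delta^2/2,\Delta^2)$ increments. That time has finite mean, equal to $(2+o(1))y/\Delta^2$ as $y\to\infty$ by the elementary renewal theorem. Taking $y>\log k$ shows that $\gamma>0$.

*Part (i).* Let

$$\gamma_b=\sup_N\frac{\Pr_0\{N=\infty\}}{b+\mathrm E_\Delta N}\ge\gamma,\qquad U_b(N)=\Pr\nolimits_0\{N=\infty\}-\gamma_b(b+\mathrm E_\Delta N).$$

Nearly optimal rules have $b+\mathrm E_\Delta N\le2/\gamma_b$, so $\sup U_b=0$. As a decreasing limit of continuous functions, $U_b$ is upper semicontinuous. It therefore has a maximizer $N^{(b)}$.

Let $L_t=\exp(t\Delta^2/2-\Delta S_t)$ be the likelihood ratio of $\Pr_0$ to $\Pr_\Delta$. At a history of length $t\ge1$, compare stopping with continuing by a rule $N'$. Per unit of $\Pr_\Delta$-probability, continuing adds to $U_b$ the amount

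$$L_t\Pr\nolimits_0\{N'=\infty\}-\gamma_b\mathrm E_\Delta N'.$$

For $N'$ with finite mean this is at most $(L_t\gamma_0-\gamma_b)\mathrm E_\Delta N'$, with equality for $N'=N^{(0)}$. A maximizer must therefore almost surely stop when $L_t<\gamma_b/\gamma_0$ and continue when $L_t>\gamma_b/\gamma_0$. Equality has probability zero. Thus $N^{(b)}=N_y$ with $y=\log(\gamma_0/\gamma_b)\ge0$.

Since $N_y$ is monotone in the observations, its worst means in $\mathcal A$ and $\mathcal B$ are $0$ and $\Delta$. Hence $\gamma=\gamma_b$.

For $b=0$ we have $y=0$. We use two classical identities (Feller 1971, Section XII.7). Let $W_t$ be a random walk with positive drift and continuous increment law, and put $\Sigma=\sum_tt^{-1}\Pr\{W_t\le0\}$. Then the walk stays positive forever with probability $e^{-\Sigma}$, and its first positive time has mean $e^{\Sigma}$.

Apply these to $t\Delta/2-S_t$ under $\Pr_0$ and to $S_t-t\Delta/2$ under $\Pr_\Delta$. Both walks have $\Pr\{W_t\le0\}=\Phi(-\Delta\sqrt t/2)$, so $\gamma=e^{-2\Sigma}$.

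*Part (ii).* Taking $y=\log k+\log\log k$ above gives $\gamma\ge(1-o(1))\Delta^2/(2\log k)$.

For the reverse bound we use the familiar detection threshold for one shifted Gaussian coordinate. Let $Q$ be the uniform mixture of the laws $\Pr_{\Delta e_i}$, where $e_1,\dots,e_k$ are the unit vectors. Fix $0<\varepsilon<1$ and put $n=\lfloor2(1-\varepsilon)\Delta^{-2}\log k\rfloor$.

On $n$ replications, the density of $Q$ with respect to $\Pr_0$ is the average $\bar X$ of the variables $X_i=\exp(\Delta S_{n,i}-n\Delta^2/2)$. Under $\Pr_0$ these are iid with mean one, and

$$\mathrm E_0|X_i-1|^{1+\varepsilon}\le2\,\mathrm E_0X_i^{1+\varepsilon}\le2k^{\varepsilon-\varepsilon^3}.$$

The inequality of von Bahr and Esseen (1965) states that $\mathrm E|\sum_iY_i|^r\le2\sum_i\mathrm E|Y_i|^r$ for independent centered $Y_i$ and $1\le r\le2$. It gives $\mathrm E_0|\bar X-1|^{1+\varepsilon}\le4k^{-\varepsilon^3}$. The total variation distance $d_k$ between the two laws is therefore $o(1/\log k)$.

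Since $N\ge1$, every rule satisfies

$$\Pr\nolimits_0\{N=\infty\}\le Q\{N>n\}+d_k\le(1/n+d_k)\,\mathrm E_QN.$$

Thus $\gamma\le1/n+d_k$. Let $k\to\infty$ and then $\varepsilon\to0$. □
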